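# When Does Anisotropic–Isotropic Total Variation Remove the Raster Grid Pathology? A Sharp Threshold for Blind Ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind ptychography with a raster scan of step $\tau$, the data do not distinguish the object from its product with a $\tau$-periodic pattern. We ask whether the weighted difference of anisotropic and isotropic total variation (AITV) selects the true object from this family. For random piecewise constant objects, a normalized probe and a uniform dose, the answer changes when the number of diffraction patterns crosses a threshold of order $(\log\tau)^{3/2}$. Above it, probe and object are recovered up to constant phases. Below it, they are not even a local minimizer. The threshold is sharp for conjugation-invariant object laws and is determined within a factor $4/3$ otherwise. When the dose varies slowly, AITV imprints its cube root on the object. Weighting AITV by the illumination removes both defects and needs only $O(\log\tau)$ patterns, an order that no method can improve in general.

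## 1. Introduction

Ptychography images a specimen by moving a localized coherent probe across it and recording a diffraction pattern at each position. In the blind problem, the probe must be estimated too. The simplest scan is a square raster, which suffers from the *raster grid pathology* [19]. If the step is $\tau$ pixels, the object can be multiplied, and the probe divided, by any nonvanishing $\tau$-periodic function without changing the data.

Fannjiang [8] characterized the raster ambiguities, and Bendory, Edidin and Eldar [1] treated generic one-dimensional signals. Perturbing the scan removes the periodic ambiguity, although an affine phase survives for every scan [8, 9]. An additional measurement of the probe attenuates the artifacts [3]. Both remedies change the experiment.

Regularization changes only the reconstruction. Total variation helps empirically at low overlap [17], and its ability to distinguish an object from a generalized twin is examined in [12]. Bui and Di [2] proposed a blind ptychography model based on the AITV penalty of [15],
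$$R(z)=\|\nabla z\|_1-\alpha\|\nabla z\|_{2,1}.$$
On a raster scan, the fidelity term of that model is constant along a family with $\tau^2$ complex parameters, so the penalty alone chooses the reconstruction within it. We know of no result saying whether AITV, or ordinary total variation, chooses correctly.

The question is related to blind gain calibration, in which several signals share unknown multipliers. Sparsity was used for that purpose in [10], and Weiss [21] recovered a common factor of several images from medians of their logarithmic gradients. Such pixelwise voting suggests that about $\log\tau$ scan positions should suffice.

We show that AITV needs more. The penalty can be lowered by dimming the residue classes modulo $\tau$ that happen to carry many edges, at a cost proportional to the perimeter of the dimmed set. The same competition between a random volume term and a perimeter governs minimax matching [14] and the random field Ising model [6, 4]. Here it produces the threshold
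$$N_*=(\sigma\Gamma_\tau/\kappa)^2\asymp(\log\tau)^{3/2},$$
where $\Gamma_\tau$ is the expected $G$-norm of white noise, and $\sigma,\kappa$ are explicit functions of $\alpha$ and the object law. Recovery above the threshold is global, needs no initial estimate of the probe, and also resolves the affine phase. We then identify the artifact caused by an uneven dose and give a weighted penalty that attains the order $\log\tau$.

Section 2 sets up the model and reduces it to one scan cell. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. The proofs are in the appendices.

## 2. Mathematical Model

Let $n=q\tau$ with $q\ge3$. The object is $z:\mathbb Z_n^2\to\mathbb C$, and the scan $T=\tau\mathbb Z_n^2$ has $N=q^2$ positions. The probe $\omega$ is defined on $M=\{0,\dots,m-1\}^2$, where $\tau<m\le n$, and $\|\omega\|_2=1$. With $(S_tz)(x)=z(x+t)$ for $x\in M$, the data are
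$$d_t=|\mathcal F(\omega\circ S_tz)|^2,\qquad t\in T.$$
Here $\circ$ is the elementwise product, and $\mathcal F$ is the normalized Fourier transform after zero padding to side at least $2m-1$.

We use periodic differences $\nabla_kz(x)=z(x)-z(x-e_k)$. For $s\in\mathbb C^2$, write
$$|s|=|s_1|+|s_2|,\qquad \phi_\alpha(s)=|s|-\alpha\|s\|_2,$$
so that $R(z)=\sum_x\phi_\alpha(\nabla z(x))$. We fix $\alpha\in[0,1)$. The case $\alpha=0$ is anisotropic total variation.

The *scan cell* is $\Lambda=\mathbb Z_\tau^2$, and functions on it are identified with $\tau$-periodic functions. For real $f$ on $\Lambda$, let $\operatorname{av}f$ be its average and $f(A)=\sum_{r\in A}f_r$. The discrete version of Meyer's $G$-norm [16] is the seminorm
$$\|f\|_G=\max\{\langle f-\operatorname{av}f,h\rangle:\ h\in\mathbb R^\Lambda,\ \|\nabla h\|_1\le1\}.$$
Testing with point masses gives $\|f-\operatorname{av}f\|_\infty\le4\|f\|_G$. The *dose* of the probe is
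$$w_r=w_r(\omega)=\tau^2\sum_{x\in M,\ x\equiv r}|\omega(x)|^2,\qquad \operatorname{av}w=1.$$
For example, $w\equiv1$ if $|\omega|$ is constant and $\tau$ divides $m$.

### 2.1. AITV model

We study
$$\min_{\omega',z'}R(z')\quad\text{subject to}\quad\|\omega'\|_2=1,\quad|\mathcal F(\omega'\circ S_tz')|^2=d_t\quad(t\in T).\tag{1}$$
*Exact recovery* means that the minimizers are precisely the pairs $(c\omega,c'z)$ with $|c|=|c'|=1$.

The probe normalization is not imposed in [2]. Without it, rescaling the two factors sends the penalty to zero at no cost, a known degeneracy of scale-invariant models [5]. With it, minimizers exist: $R(z')\ge(1-\alpha)\|\nabla z'\|_1$ bounds the oscillation of $z'$, and Parseval's identity bounds $\min|z'|$.

Problem (1) is the small-noise limit of the normalized amplitude model of [2], which minimizes half the squared amplitude misfit plus $\lambda R$. Indeed, if the amplitude noise has norm $\delta$, the optimal value of that model is at most $\delta^2/2+\lambda R_{\min}$, where $R_{\min}$ is the value of (1). By the same compactness, its minimizers accumulate only at minimizers of (1) as $\lambda\to0$ and $\delta^2/\lambda\to0$.

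### 2.2. Object and probe

The following assumption holds throughout.

**Assumption 2.1.**

(a) The object is $z(x)=F\big((\xi_{x+j})_{|j|_\infty<L}\big)$. The *seeds* $\xi_x$ are i.i.d. with finite support. The function $F$ takes nonzero complex values, is not almost surely constant, and is invariant under exchanging the two axes.

(b) The moduli $|\omega(x)|$ are deterministic and nonzero. The phases of $\omega$ have a joint density and are independent of $z$.

Part (a) covers independent pixels and random grains of bounded size on a uniform background. Part (b) allows arbitrarily small random phase perturbations of any nonvanishing probe.

We fix $F$, $L$ and the seed law, while $q$, $m$ and the probe law may depend on $\tau$. "With high probability" (w.h.p.) refers to $\tau\to\infty$. Constants $c,C$ depend only on $\alpha$, the object law and their subscripts.

### 2.3. Reduction to one scan cell

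Call $g:\mathbb Z_n^2\to\mathbb C\setminus\{0\}$ *admissible* if $g(x+\tau e_k)=\chi_kg(x)$ for unimodular constants $\chi_1,\chi_2$, and the periodic function $a=|g|$ satisfies
$$\sum_{r\in\Lambda}w_ra_r^{-2}=\tau^2.\tag{2}$$
Then $(c\omega/g,gz)$ is feasible for (1) whenever $|c|=1$. These are the ambiguities of [8]. We need the following auxiliary form of their completeness, which dispenses with the prior on the probe phase used in [9].

**Lemma 2.2.** *W.h.p., every feasible pair has this form.*

For admissible $g$, the ratio $s=\nabla g/g$ is periodic, and
$$\nabla_k(gz)(x)=g(x)\big(\nabla_kz(x)+s_k(x)z(x-e_k)\big).$$
Consequently
$$\frac{R(gz)}N=\sum_{r\in\Lambda}a_r\Psi_r(s(r)),\qquad
\Psi_r(s)=\frac1N\sum_{x\equiv r}\phi_\alpha\Big(\big(\nabla_kz(x)+s_kz(x-e_k)\big)_{k=1,2}\Big).\tag{3}$$
We call $y_r=\Psi_r(0)$ the *folded edge density*, and put $\Psi=\mathbb E\Psi_r$.

## 3. Recovery Analysis

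Consider the field of Assumption 2.1(a) on $\mathbb Z^2$. Put $Y_x=\phi_\alpha(\nabla z(x))$, $U=\nabla z(0)$ and $Z_k=z(-e_k)$. Define
$$\rho=\mathbb EY_0,\qquad\sigma^2=\sum_x\operatorname{Cov}(Y_0,Y_x),\qquad\mu=\mathbb E[|Z_1|;U_1=0],\qquad\nu=\mathbb E[|Z_1|;U_1\ne0],$$
$$\kappa=(1-\alpha)\mu+\alpha\,\mathbb E[|Z_1|;U_1=0\ne U_2],$$
$$\ell=\mathbb E\Big[\Big(\frac1{|U_1|}-\frac\alpha{\|U\|_2}\Big)\overline{U_1}Z_1;\ U_1\ne0\Big],\qquad\beta=\operatorname{Im}\ell.$$
From now on we also assume that edges are sparse.

**Assumption 3.1.** $c_0:=(1-\alpha)\mu-2\nu>0$.

**Remark 1.** For a phase object, this says that adjacent pixels differ with probability less than $(1-\alpha)/(3-\alpha)$. The constant $\beta$ measures a preferred direction of the phase jumps. It vanishes if $z$ and $\bar z$ have the same law, in particular for real objects. It also vanishes if $\alpha=0$ and the law is invariant under $x\mapsto-x$.

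Lemma 3.2 describes the integrands in (3). Proposition 3.3 reduces recovery to a bound on a $G$-norm, and Proposition 3.4 evaluates that norm. Together they give Theorem 3.5.

**Lemma 3.2.**

(a) *We have $\rho>0$, $\sigma>0$ and $|\ell|\le\nu<\kappa/2$.*

(b) *Let $z_{\max}=\max|F|$. For all $s\in\mathbb C^2$,*
$$\Psi(s)-\rho\ge(c_0+\nu)|s|,\qquad|\Psi_r(s)-y_r|\le z_{\max}|s|.\tag{4}$$
*There is a constant $\kappa'\ge0$ such that, as $s\to0$,*
$$\Psi(s)=\rho+\kappa|s|+\operatorname{Re}\big(\ell(s_1+s_2)\big)+\kappa'\phi_1(s)+O(|s|^2).\tag{5}$$

(c) *For $\eta>0$, let $\mathcal A_\eta$ be the event that, for all $r$ and $s$,*
$$|y_r-\rho|\le\eta,\qquad|\Psi_r(s)-y_r-\Psi(s)+\rho|\le\eta|s|.$$
*This event holds w.h.p. if $N\ge C_\eta\log\tau$.*

**Proposition 3.3.** *Let $f=y-(\operatorname{av}y)w$. For each $\theta>0$ there is $\eta>0$ such that the following hold on $\mathcal A_\eta$, provided $\|w-1\|_\infty\le\eta$ and $\tau\ge1/\eta$.*

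(a) *If $\|f\|_G\le\theta<\sqrt{\kappa^2-\beta^2}$, then $R(gz)>R(z)$ for every nonconstant admissible $g$.*

(b) *If $\|f\|_G\ge\theta>\kappa$, then $R(gz)<R(z)$ for some admissible $g$ arbitrarily close to $1$.*

*If $\|f\|_G>z_{\max}$, the conclusion of (b) holds without the conditions involving $\eta$.*

Let $\gamma$ have i.i.d. standard Gaussian entries indexed by $\Lambda$, and set $\Gamma_\tau=\mathbb E\|\gamma\|_G$.

**Proposition 3.4.** *We have $\Gamma_\tau\asymp(\log\tau)^{3/4}$. For every sequence $N=N(\tau)$, bounded or not,*
$$\sqrt N\,\|y\|_G/\Gamma_\tau\to\sigma\quad\text{in probability}.$$

**Theorem 3.5 (threshold).** *Suppose that $w\equiv1$, or more generally that $\|w\|_G\to0$. Fix $\varepsilon>0$ and let*
$$N_*=(\sigma\Gamma_\tau/\kappa)^2\asymp(\log\tau)^{3/2}.$$

(a) *If $N\ge(1+\varepsilon)(1-\beta^2/\kappa^2)^{-1}N_*$, then (1) gives exact recovery w.h.p.*

(b) *If $N\le(1-\varepsilon)N_*$, then w.h.p. $(\omega,z)$ is not a local minimizer of (1).*

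*The factor $(1-\beta^2/\kappa^2)^{-1}$ is always less than $4/3$. When $\beta=0$, the threshold $N_*$ is sharp.*

An uneven dose causes an error that further scan positions do not remove.

**Theorem 3.6 (cube-root law).** *Suppose that $N/\log\tau\to\infty$ and that $\|\nabla(w^{1/3})\|_1=o(\tau^2)$ on $\Lambda$. Let $a^*=(\operatorname{av}w^{1/3})^{1/2}\,w^{1/3}$. Then, uniformly over the minimizers $(\hat\omega,\hat z)$ of (1),*
$$\frac1{n^2}\sum_x\left|\frac{|\hat z(x)|}{|z(x)|}-a^*(x)\right|\to0\quad\text{in probability}.$$

Both failures come from the factor $a_r$ in (3). Bui and Di use the illumination of each pixel to choose step sizes. Placing it in the penalty cancels this factor. Define
$$R_{\rm ill}(\omega',z')=\sum_xw_x(\omega')^{1/2}\,\phi_\alpha(\nabla z'(x)).$$

**Theorem 3.7 (illumination weighting).**

(a) *For every dose, problem (1) with $R_{\rm ill}$ in place of $R$ gives exact recovery w.h.p. if $N\ge C\log\tau$.*

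(b) *Suppose that the pixels of $z$ are i.i.d. and unimodular, and that the probe phases are i.i.d. uniform. If $N\le c\log\tau$, then for any estimator the probability of recovering $z$ up to a scalar tends to zero.*

**Remark 2.** For the objects in Theorem 3.7(b) and a uniform dose, the exponent $3/2$ is therefore a property of the penalty. Between the orders $\log\tau$ and $(\log\tau)^{3/2}$ the object can be recovered, but AITV prefers a different one.

## 4. An Example

Let the pixels be independent, equal to $-1$ with probability $p$ and to $1$ otherwise. With $v=p(1-p)$,
$$\beta=0,\qquad\kappa=(1-\alpha)(1-2v)+\alpha v,$$
and Assumption 3.1 holds for small $p$. An isolated defect has penalty $2\big(4(1-\alpha)+(2-\sqrt2)\alpha\big)$. To first order in $p$, only configurations with one defect contribute to the finite sum defining $\sigma^2$. Hence, as $p\to0$,
$$\frac{N_*}{\Gamma_\tau^2}=4p\left(4+\frac{(2-\sqrt2)\alpha}{1-\alpha}\right)^2+O(p^2).$$
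The leading term increases with $\alpha$. For the value $\alpha=0.8$ used in [2], removing the pathology from a dilute object takes about $2.5$ times as many patterns as it does for anisotropic total variation.

## 5. Conclusion

AITV can remove the raster and affine phase ambiguities without any change to the scan. Under a uniform dose, it does so once the number of patterns passes a threshold of order $(\log\tau)^{3/2}$. Illumination weighting lowers this order to $\log\tau$ and works for any dose.

These results concern minimizers for oversampled data on a periodic domain, and do not show that a particular algorithm finds them. We have not estimated the size of the artifact just below the threshold, and a gap of at most $4/3$ remains when $\beta\ne0$. We also do not determine a limit for $\Gamma_\tau/(\log\tau)^{3/4}$. For polygons with the Euclidean perimeter, the analogous limit exists [4].

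## Appendix A. Proof of Lemma 2.2

Let $\psi_t=\omega\circ S_tz$, and let $\psi'_t$ be the corresponding arrays of a feasible pair $(\omega',z')$. Write $\check x=(m-1,m-1)-x$.

An array on $M$ with fixed nonzero moduli, whose phases have a joint density, almost surely has an irreducible $z$-transform [7, Theorem 2]. Its oversampled Fourier modulus then determines it up to a unimodular factor, a translation and conjugate reflection ([11]; [7, Theorem 1]). We apply this conditionally on $z$. Translations are excluded because $\psi_t$ fills $M$. Thus, for each $t$,
$$\psi'_t(x)=c_t\psi_t(x)\quad\text{(direct)}\qquad\text{or}\qquad\psi'_t(x)=c_t\overline{\psi_t(\check x)}\quad\text{(twin)},$$
with $|c_t|=1$. In particular, $\omega'$ and $z'$ do not vanish.

Let $d=\tau e_1$. Wherever it is defined, the ratio
$$\Theta_t(x)=\frac{\psi'_t(x+d)\,\psi'_{t+d}(x+e_2)}{\psi'_{t+d}(x)\,\psi'_t(x+d+e_2)}$$
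is independent of $t$, because $z'$ cancels. The constants $c_t$ cancel from it as well.

*Mixed types.* If both types occur, they both occur in some row or column of $T$, say a row. The row is a cycle, so it contains pairs $(t,t+d)$ of type (direct, twin) and $(t',t'+d)$ of type (twin, direct). Take arguments in $\Theta_t(0)=\Theta_{t'}(0)$. Given $z$, this is an affine relation modulo $2\pi$ among the probe phases. For $m\ge3$, the phase $\arg\omega(0)$ occurs in it exactly once. There are finitely many such relations, and each has probability zero.

*Only twins.* Put $J(x)=z(x)/z(x-e_2)$. This random variable is not constant. Indeed, it equals $1$ with positive probability, and if it did so almost surely, the independent variables $z(0)$ and $z(2Le_2)$ would coincide.

Up to a factor independent of $t$, $\overline{\Theta_t(x)}$ equals $J(\check x+t-d)/J(\check x+t+d)$. Equate the values at $t=0$ and $t=\tau e_2$ for $x=(0,j)$, where $j$ runs over the multiples of $2L+1$ in $[0,\tau/2]$. Since $q\ge3$, all the values of $J$ involved are independent for large $\tau$. Each equation determines one of them from three others. The probability that all the equations hold is therefore at most $e^{-c\tau}$.

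*Only direct types.* Let $g=z'/z$. Then $g(x+t)=c_t\omega(x)/\omega'(x)$ for $x\in M$. Both $0$ and $\tau e_k$ belong to $M$, so evaluating $g(t+\tau e_k)$ in two ways shows that $\chi_k=c_{t+\tau e_k}/c_t$ is independent of $t$. The translates of $M$ cover the torus, so $g(x+\tau e_k)=\chi_kg(x)$ everywhere. Finally, $\omega'$ is a unimodular multiple of $\omega/g$, and $\|\omega'\|_2=1$ gives (2). ∎

## Appendix B. Proofs of Section 3

We first collect the tools. For a rectangle $Q\subset\mathbb Z^2$, let
$$H_Q(f)=\max_{\emptyset\ne A\subset Q}\frac{|f(A)|}{|\partial A|},$$
where $\partial A$ is the edge boundary in $\mathbb Z^2$. Recall that $|\partial A|\ge4|A|^{1/2}$. A random vector $X$ is *$K$-subgaussian* if $\mathbb Ee^{\langle X,h\rangle}\le e^{K^2\|h\|_2^2/2}$ for all $h$. We use three published results.

**(T1)** [6, Theorem 1.6, Proposition 2.2 and equation (11)], building on [14, 18]. For standard Gaussian white noise $\gamma$ on a square $Q$ of side $k\ge2$,
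$$\mathbb EH_Q(\gamma)\asymp(\log k)^{3/4}.$$
The cited statements concern connected sets. This suffices because $\gamma(A)$ and $|\partial A|$ are additive over components.

**(T2)** Talagrand's comparison inequality ([18]; [20, Section 8.6]). If $X$ is $K$-subgaussian and $\mathcal H$ is finite, then with probability at least $1-2e^{-u^2}$,
$$\max_{h\in\mathcal H}|\langle X,h\rangle|\le CK\Big(\mathbb E\max_{h\in\mathcal H}|\langle\gamma,h\rangle|+u\max_{h\in\mathcal H}\|h\|_2\Big).$$

**(T3)** The Komlós–Major–Tusnády approximation [13]. A sum $\Sigma_k$ of $k$ bounded, centered i.i.d. variables of variance $v^2>0$ can be coupled with a standard Gaussian $\gamma_0$ so that
$$\mathbb P\big(|\Sigma_k-v\sqrt k\,\gamma_0|>C\log k+u\big)\le Ce^{-cu}\qquad(u>0).$$
The constants depend only on the law of a summand.

For an integer $B\le\tau$, partition $\{0,\dots,\tau-1\}$ into intervals with lengths in $[B,2B]$. Their products are called *blocks*, and $P$ denotes averaging over each block.

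**Lemma B.1.** *For real $f,h$ on $\Lambda$,*
$$\|\nabla Ph\|_1\le\|\nabla h\|_1,\qquad\|f-Pf\|_G\le C\max_{Q\text{ block}}H_Q(f)\le CB\|f\|_\infty.$$

*Proof.* On a cycle, choose a uniform point in each interval. The cyclic variation of $h$ along these points is at most its total variation. Jensen's inequality gives the first claim in one dimension. In two dimensions, average in each coordinate in turn. Averaging in one coordinate is an $\ell_1$ contraction that commutes with differences in the other.

For the second claim, let $A\subset Q$ with $|A|\le|Q|/2$, and let $\partial_QA$ consist of its boundary edges inside $Q$. If $A$ contains no full row or column, each row or column meeting $A$ contributes at least one edge to $\partial_QA$ and at most two further edges to $\partial A$. If $A$ contains a full row, at least half of the columns meet both $A$ and its complement. Then $|\partial_QA|\ge B/2$, while $|\partial A\setminus\partial_QA|\le8B$. A full column is handled symmetrically. In all cases $|\partial A|\le17|\partial_QA|$, so
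$$|(f-Pf)(A)|\le H_Q(f)\Big(|\partial A|+\frac{|A|}{|Q|}|\partial Q|\Big)\le CH_Q(f)|\partial_QA|.$$
By complementation, the final bound holds for every $A\subset Q$. Integrate it over the level sets of a test function and sum over the blocks. The last inequality of the lemma follows from $|\partial A|\ge4|A|^{1/2}$. ∎

Taking $B=\tau$, and conversely testing the $G$-norm with indicators, gives
$$H_\Lambda(f)-\tau|\operatorname{av}f|\le\|f\|_G\le CH_\Lambda(f)\le C\|f\|_2.\tag{6}$$
Now apply (T1) and (T2) to the vectors $\mathbf 1_A/|\partial A|$, with $u=2\sqrt{\log\tau}$ and a union bound over blocks. For any $K$-subgaussian $X$, w.h.p.,
$$\|X\|_G\le CK(\log\tau)^{3/4},\qquad\|X-PX\|_G\le CK\big((\log2B)^{3/4}+\sqrt{\log\tau}\big).\tag{7}$$

### B.1. Proof of Lemma 3.2

(a) The bounds on $\ell$ and $\nu$ follow from the definitions and Assumption 3.1. If $\rho=0$, then $z$ is constant in space. Distant pixels are independent, so $F$ would be almost surely constant.

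To prove $\sigma>0$, note that $Y_x$ depends only on seeds within distance $L$ of $x$. Divide a large square into $k^2$ tiles of side $6L+1$, and call the central square of side $2L+1$ in each tile its core. Condition on all seeds outside the cores. Up to a constant, $\sum Y_x$ is then a sum of independent contributions, one from the pixels within distance $L$ of each core.

With a fixed positive probability, all seeds of a tile outside its core have the same value. The contribution is then zero if the core also has that value, and is positive for some other core configuration. The expected conditional variance is thus at least $ck^2$. The total variance divided by the area tends to $\sigma^2$, so $\sigma>0$.

(b) As a function of the moduli of its arguments, $\phi_\alpha$ has partial derivatives in $[1-\alpha,1]$. This gives the second bound in (4). Changing one argument at a time also gives
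$$\phi_\alpha\big((U_k+s_kZ_k)_k\big)-\phi_\alpha(U)\ge\sum_k|s_k||Z_k|\big((1-\alpha)\mathbf 1_{U_k=0}-\mathbf 1_{U_k\ne0}\big).$$
Taking expectations and using the symmetry of the axes proves the first bound.

For (5), expand $\phi_\alpha((U_k+s_kZ_k)_k)$ for each of the finitely many values of $(U,Z)$.

- If $U=0$, it equals $|Z_1|\big((1-\alpha)|s|+\alpha\phi_1(s)\big)$.
- If $U_1=0\ne U_2$, it equals $|Z_1||s_1|+(1-\alpha)|U_2+s_2Z_2|+O(|s|^2)$. The transposed case is analogous.
- If $U_1U_2\ne0$, it is smooth near $s=0$.

Whenever $U_k\ne0$, the linear term in $s_k$ is
$$\operatorname{Re}\big[(|U_k|^{-1}-\alpha\|U\|_2^{-1})\overline{U_k}Z_ks_k\big].$$
Averaging gives (5) with $\kappa'=\alpha\mathbb E[|Z_1|;U=0]$.

(c) For $\tau>2L$, the $N$ triples $(z(x),z(x-e_1),z(x-e_2))$ in one residue class are i.i.d. and take finitely many values. By Hoeffding's inequality, all their frequencies in all classes are within $c\eta$ of their probabilities, except with probability $C\tau^2e^{-c'\eta^2N}$. The increment of each summand in (3) is at most $z_{\max}|s|$ in absolute value, so this implies $\mathcal A_\eta$ when $c$ is small. ∎

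### B.2. Proof of Proposition 3.3

Let $V(a)=a+\frac12a^{-2}-\frac32$ for $a>0$. This function is nonnegative, vanishes only at $1$, where it has a double zero, and grows linearly at infinity. By (2), $\sum w_r(a_r-1)=\sum w_rV(a_r)$. Hence (3) gives
$$\frac{R(gz)-R(z)}N=\langle f,a-1\rangle+(\operatorname{av}y)\sum_rw_rV(a_r)+\sum_ra_r\big(\Psi_r(s(r))-y_r\big).\tag{8}$$
We have $\operatorname{av}f=0$. Under the conditions involving $\eta$, we also have $\|f\|_\infty\le C\eta$.

(a) Define
$$D_r=a_r\big(\Psi(s(r))-\rho\big)-(\operatorname{Re}\ell)(\nabla_1a+\nabla_2a)(r).$$
The subtracted terms sum to zero over $\Lambda$. Since $|\nabla_ka|\le a|s_k|$ and $|\ell|\le\nu$, (4) yields
$$D_r\ge c_0a_r|s(r)|.\tag{9}$$

Near $s=0$ we need a sharper bound. We have
$$\nabla_ka=a(1-|1-s_k|)=a\big(\operatorname{Re}s_k+O(|s_k|^2)\big).$$
By (5), $\phi_1\ge0$ and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac{D_r-\theta|\nabla a(r)|}{a_r}&\ge\sum_k\big(\kappa|s_k|-\beta\operatorname{Im}s_k-\theta|\operatorname{Re}s_k|\big)-C|s|^2\\&\ge\big(\kappa-\sqrt{\theta^2+\beta^2}\big)|s|-C|s|^2,\end{aligned}$$
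where $s=s(r)$. Choose $c_1\in(0,c_0/2]$ and $s_0\in(0,1/2]$ so that the last expression is at least $c_1|s|$ for $|s|\le s_0$.

Choose $\delta\in(0,1/4]$ with $16\theta\delta\le c_0s_0$. Let $h$ be $a-1$ truncated to $[-\delta,\delta]$. We claim that, for every $r$,
$$D_r\ge\theta|\nabla h(r)|+c_1a_r|s(r)|.\tag{10}$$
If $|s(r)|\le s_0$, this follows from $|\nabla h|\le|\nabla a|$. If $\nabla h(r)=0$, it follows from (9).

In the remaining case, one of $a_r,a_{r-e_1},a_{r-e_2}$ exceeds $3/4$. Thus either $a_r\ge1/2$ or $|\nabla a(r)|\ge1/4$. Both alternatives give $a_r|s(r)|\ge s_0/2$. Therefore
$$\theta|\nabla h(r)|\le4\theta\delta\le\tfrac12c_0a_r|s(r)|,$$
and (9) again implies (10).

Next, $|a-1-h|\le C_\delta V(a)$, so
$$\langle f,a-1\rangle\ge-\theta\|\nabla h\|_1-C_\delta\eta\sum_rV(a_r).$$
For small $\eta$ we have $(\operatorname{av}y)w_r\ge\rho/2$. Insert these bounds, (10) and the definition of $\mathcal A_\eta$ into (8):
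$$\frac{R(gz)-R(z)}N\ge(c_1-\eta)\sum_ra_r|s(r)|+\Big(\frac\rho2-C_\delta\eta\Big)\sum_rV(a_r).$$
For small $\eta$, this is positive whenever $g$ is nonconstant.

(b) For real $h$ on $\Lambda$ and small $u>0$, take $g=c(u)(1-uh)$, where $c(u)=1+O(u)$ enforces (2). Then $s=-u\nabla h+O(u^2)$, and the first two terms of (8) total $-u\langle f,h\rangle+O(u^2)$. By (4), the last term is at most $uz_{\max}\|\nabla h\|_1+O(u^2)$. A maximizer $h$ in the definition of $\|f\|_G$ now proves the final assertion of the proposition.

To reach the constant $\kappa$, we use a direction with few corners. Let $h_0$ attain $\|Pf\|_G$ and put $h=Ph_0$. Lemma B.1 gives
$$\|\nabla h\|_1\le1,\qquad\langle f,h\rangle=\|Pf\|_G\ge\theta-CB\eta.$$
In each block, both differences of $h$ can be nonzero only at one corner. The value of $\nabla_1h$ there is repeated along a side of length at least $B$. Since $\phi_1(s)\le\min(|s_1|,|s_2|)$, it follows that $\sum_r\phi_1(\nabla h(r))\le1/B$.

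Now use (5) and $\mathcal A_\eta$ in (8). The terms linear in $\nabla h$ sum to zero, leaving
$$\frac{R(gz)-R(z)}N\le u\big(-\theta+CB\eta+\kappa+\eta+\kappa'/B\big)+O(u^2).$$
Choose $B$ large and then $\eta\le1/B$ small. The right side is negative for all small $u>0$. ∎

### B.3. Proof of Proposition 3.4

The order of $\Gamma_\tau$ follows from (T1), (6) and $\mathbb E[\tau|\operatorname{av}\gamma|]\le1$. By (6), the $G$-norm is $C$-Lipschitz for the Euclidean norm. The Gaussian Poincaré inequality therefore gives $\|\gamma\|_G/\Gamma_\tau\to1$ in probability.

Put $X=\sqrt N(y-\rho)$, so that $X_r=N^{-1/2}\sum_{x\equiv r}(Y_x-\rho)$. Color $\mathbb Z_n^2$ with at most $(4L+1)^2$ colors so that pixels of one color depend on disjoint sets of seeds. Hölder's inequality and Hoeffding's lemma show that $X$ is $C$-subgaussian, uniformly in $N$ and $\tau$.

Take $B=\lceil\log^2\tau\rceil$. By (7), both $\|X-PX\|_G$ and $\|\gamma-P\gamma\|_G$ are $O(\sqrt{\log\tau})=o(\Gamma_\tau)$ w.h.p. It remains to couple $PX$ with $\sigma P\gamma$.

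Fix a large integer $b$. In each block $Q$, place a maximal grid of disjoint squares of side $b+2L$, and let $Q^\circ$ be the union of their central $b\times b$ squares. The sums of $Y-\rho$ over these central squares and their translates by $T$ are i.i.d. Their variance is $b^2\sigma_b^2$, where $\sigma_b\to\sigma$ as $b\to\infty$.

The variable $\sqrt NX(Q^\circ)$ is a sum of $N|Q^\circ|/b^2\le N\tau^2$ such terms. Apply (T3) independently in each block and divide by $\sqrt N$. Since $\log N\le\sqrt N$, we obtain standard Gaussians $\gamma_Q$ with
$$X(Q^\circ)=\sigma_b|Q^\circ|^{1/2}\gamma_Q+E_Q,\qquad\mathbb P(|E_Q|>C_b\log\tau)\le\tau^{-10}.$$
The pairs $(\gamma_Q,E_Q)$ are independent. Realize the white noise $\gamma$ so that $\gamma(Q)=|Q|^{1/2}\gamma_Q$. On $Q$,
$$P(X-\sigma\gamma)=\frac{X(Q\setminus Q^\circ)}{|Q|}+\frac{(\sigma_b|Q^\circ|^{1/2}-\sigma|Q|^{1/2})\gamma_Q}{|Q|}+\frac{E_Q}{|Q|}.\tag{11}$$
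We bound the three vectors defined by the right side.

The inner product of the first with $h$ is $\langle X,\mathbf 1_{\Lambda\setminus\bigcup Q^\circ}Ph\rangle$. It is thus subgaussian with constant $C\max_Q(1-|Q^\circ|/|Q|)^{1/2}$. The second is subgaussian with constant $\max_Q|\sigma_b(|Q^\circ|/|Q|)^{1/2}-\sigma|$. As $\tau\to\infty$, the ratios $|Q^\circ|/|Q|$ tend uniformly to $b^2/(b+2L)^2$. Both constants are therefore eventually at most a number $\varepsilon_b$, where $\varepsilon_b\to0$ as $b\to\infty$.

For the third, let $E'_Q=E_Q\mathbf 1_{|E_Q|\le C_b\log\tau}$. W.h.p., $E'_Q=E_Q$ for every block. By Hoeffding's lemma, the vector with block values $(E'_Q-\mathbb EE'_Q)/|Q|$ is subgaussian with constant $C_b\log\tau/B=o(1)$. Since $\mathbb EE_Q=0$ and $\mathbb EE_Q^2\le CB^2$, we have $|\mathbb EE'_Q|\le CB\tau^{-5}$. These means contribute $o(1)$ by (6).

Applying (7) to the three parts of (11) now gives, w.h.p.,
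$$\|X-\sigma\gamma\|_G\le(C\varepsilon_b+o(1))\Gamma_\tau,$$
with $C$ independent of $b$. Since $b$ is arbitrary, the proposition follows. ∎

### B.4. Proof of Theorem 3.5

We have $\|w-1\|_\infty\le4\|w\|_G\to0$, and $\operatorname{av}y$ is bounded. Proposition 3.4 gives
$$\|f\|_G=(1+o(1))\,\kappa\sqrt{N_*/N}+o(1),\tag{12}$$
where the errors tend to zero in probability.

In case (a), w.h.p. $\|f\|_G\le\theta$ for a fixed $\theta<\sqrt{\kappa^2-\beta^2}$. Since $N/\log\tau\to\infty$, the event $\mathcal A_\eta$ holds w.h.p. for every fixed $\eta$. A constant admissible $g$ is unimodular, so Proposition 3.3(a) and Lemma 2.2 give exact recovery.

In case (b), w.h.p. $\|f\|_G\ge\theta$ for a fixed $\theta>\kappa$. Along the values of $\tau$ with $N\ge(\log\tau)^{5/4}$, apply Lemma 3.2(c) and Proposition 3.3(b). Along the remaining values, (12) tends to infinity, and the final assertion of Proposition 3.3 applies.

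The bound $4/3$ follows from $|\beta|<\kappa/2$. ∎

### B.5. Proof of Theorem 3.6

The function $a^*$ is admissible. Jensen's inequality gives $\operatorname{av}w^{1/3}\le1$. Hence $\sum a^*_r\le\tau^2$ and $\|\nabla a^*\|_1=o(\tau^2)$.

Fix $\eta<\min(c_0,\rho/2)$, and work on $\mathcal A_\eta$ and the event of Lemma 2.2. By (4), $\Psi_r(s)\ge y_r\ge\rho-\eta$ for all $s$. Compare a minimizer $\hat z=gz$ with $a^*z$ in (3):
$$(\rho-\eta)\sum_ra_r\le(\rho+\eta)\sum_ra_r^*+z_{\max}\|\nabla a^*\|_1.$$
Since $w$ is proportional to $(a^*)^3$, condition (2) gives $\sum a_r^*(a_r/a_r^*)^{-2}=\sum a_r^*$. Consequently
$$\sum_ra_r^*V(a_r/a_r^*)=\sum_r(a_r-a_r^*)\le(C\eta+o(1))\tau^2.$$
For each $\delta>0$ we have $|t-1|\le\delta+C_\delta V(t)$ for all $t>0$. Thus
$$\operatorname{av}|a-a^*|\le\delta+C_\delta(\eta+o(1)).$$
Choosing first $\delta$ and then $\eta$ small completes the proof. ∎

### B.6. Proof of Theorem 3.7

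(a) The dose of $c\omega/g$ is $w/a^2$. The computation leading to (3) gives
$$R_{\rm ill}(c\omega/g,gz)=N\sum_rw_r^{1/2}\Psi_r(s(r)).$$
All $w_r$ are positive. On $\mathcal A_{c_0/2}$, (4) shows that each $\Psi_r$ has its unique minimum at $0$. The minimizing $g$ are therefore the constants. Lemmas 2.2 and 3.2(c) finish the proof.

(b) Choose two pixel values $\zeta_1\ne\zeta_2$ with probabilities $0<p_1\le p_2$. Let $A$ be the set of residue classes on which $z$ is identically $\zeta_1$ or identically $\zeta_2$. Set $g=1/z$ on these classes and $g=1$ elsewhere. The data are a function of $(\omega/g,gz)$. Since $|g|=1$ and the probe phases are i.i.d. uniform, $\omega/g$ is independent of $z$.

Given $A$, $gz$ and $\omega/g$, the values of $z$ on the classes in $A$ are independent. Each equals $\zeta_2$ with probability $\pi=p_2^N/(p_1^N+p_2^N)\ge1/2$. At most two assignments are proportional to a given estimate, because the value on one class fixes the scalar. The success probability is thus at most
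$$2\,\mathbb E\pi^{|A|}=2(1-p_1^N)^{\tau^2}.$$
This tends to zero if $N\le\log\tau/\log(1/p_1)$. ∎
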